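# A short convergence proof for Newton-type inertial algorithms governed by the sum of a convex gradient and a cocoercive operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Attouch and Vo proposed three inertial algorithms for finding a zero of $\nabla f+B$ in a Hilbert space, where $f$ is convex and of class $\mathcal C^1$, and $B$ is $\lambda$-cocoercive. The algorithms involve a viscous damping $\gamma>0$ and geometric dampings $\beta_f>0$, $\beta_b\ge0$. We give a short proof of their convergence theorems, based on an energy which has no adjustable coefficient and decreases at each step by at least a sum of three squares. When a zero exists, the proof works under the condition $\lambda\gamma>1/\gamma+(\beta_b-\beta_f)^2/(4\beta_f)$, which is strictly weaker than the original one. The proximal algorithm then converges weakly for every time step. The two splitting algorithms converge weakly under explicit bounds on the time step. As in the original work, the algorithm that treats $\nabla f$ explicitly requires this gradient to be globally Lipschitz continuous.

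## 1 Introduction and preliminary results

We work in a real Hilbert space $\mathcal H$ and consider the equation
$$A(x):=\nabla f(x)+B(x)=0. \tag{1.1}$$
The following hypotheses are in force in all the statements.

- **(A1)** $f:\mathcal H\to\mathbb R$ is convex and of class $\mathcal C^1$.
- **(A2)** $B:\mathcal H\to\mathcal H$ is $\lambda$-cocoercive with $\lambda>0$, that is, $\langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2$ for all $x,y$.
- **(A3)** $\gamma>0$, $\beta_f>0$ and $\beta_b\ge0$.
- **(A4)** $S:=A^{-1}(0)$ is nonempty.

### 1.1 General presentation

Write $A_\beta:=\beta_f\nabla f+\beta_bB$. In [2], Adly, Attouch and Vo associated with (1.1) the dynamic
$$\ddot x(t)+\gamma\dot x(t)+\frac{d}{dt}A_\beta(x(t))+A(x(t))=0. \tag{DINAM}$$
In [1] they derived from it a proximal algorithm (DINAAM) and two splitting algorithms, (DINAAM-split) and (DINAAM-split-var). Their Theorems 3.1, 4.1, 4.2 and 5.1 share one conclusion about the iterates $(x_k)$, which we call **property (P)**:

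(i) $(x_k)$ converges weakly to a point of $S$.

(ii) The sequences $(x_k-x_{k-1})$, $(A(x_k))$, $(\nabla f(x_k)-\nabla f(x_{k-1}))$ and $(B(x_k)-B(x_{k-1}))$ are square summable in norm.

(iii) $x_{k+1}-x_k\to0$, $B(x_k)\to B(p)$ and $\nabla f(x_k)\to\nabla f(p)$ strongly, for every $p\in S$.

They obtain (P) for sufficiently small time steps $h$, assuming that $\nabla f$ is Lipschitz continuous on bounded sets (globally, for (DINAAM-split)) and that
$$\lambda\gamma>\kappa+\frac12\Big(\beta_b+\frac1\gamma\Big)+\frac12\sqrt{\Big(\beta_b+\frac1\gamma\Big)^2+\frac{4\kappa}{\gamma}},\qquad \kappa:=\frac{(\beta_b-\beta_f)^2}{4\beta_f}. \tag{1.2}$$

We prove all four theorems by one computation, under the condition
$$\lambda\gamma>\kappa+\frac1\gamma. \tag{1.3}$$
The right-hand side of (1.2) is at least $\kappa+\beta_b+1/\gamma$, so (1.2) implies (1.3). Since $\beta_b$ and $\kappa$ cannot both vanish, (1.3) is strictly weaker. For (DINAAM) we need no restriction on $h$, and for the splitting algorithms the restrictions are explicit. Lipschitz continuity of $\nabla f$ is used only for (DINAAM-split) and its perturbed version.

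### 1.2 Historical aspects: the potential case

For $B=0$, the dynamic goes back to Alvarez, Attouch, Bolte and Redont [4]. In that setting it is classical that, for convex $f$, the Hessian term dissipates mechanical energy.

For strongly convex $f$, Shi, Du, Jordan and Su [12] used a Lyapunov function made of the potential energy, the kinetic energy and a mixed term of the form $\|\dot x+\gamma(x-p)+\beta\nabla f(x)\|^2$, the last two having equal weights. See also Chen, Shi and Yuan [10]. Our energy is the analogue of theirs for (1.1).

### 1.3 Historical aspects: the nonpotential case

Without geometric damping, Attouch and Maingé [5] proved weak convergence of the trajectories under the condition $\lambda\gamma^2>1$. This is exactly what (1.3) becomes when $\beta_b=\beta_f$.

For a monotone operator $M$, the inequality $\langle\frac d{dt}M(x),\dot x\rangle\ge0$ is a basic tool in the study of regularized Newton dynamics by Attouch and Svaiter [6]. We use its discrete form.

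Later work on structured equations includes implicit Newton damping [3] and dynamics driven by a forward-backward operator [9, 13]. These papers concern other systems. For the theorems considered here, we know of no earlier argument other than that of [1].

### 1.4 Link with the original proof

From [1] we keep the general Lyapunov strategy, the Bregman distance $\Gamma_k$ associated with $f$, and the completion of a square in the gradient. The difference lies in the kinetic term. Set
$$v_k=\frac{x_k-x_{k-1}}h,\qquad u_k=v_k+A_\beta(x_k)-A_\beta(p),\qquad w_k=u_k+\gamma(x_k-p).$$
After rearrangement, the energy used in [1] for (DINAAM) is a multiple of $\|w_k\|^2+\delta\|u_k\|^2+r\Gamma_k$, where $\delta>0$ is free and $r$ depends on $\delta$ and $h$. Its variation is controlled by a quadratic form whose coefficients depend on $\delta$ and $h$. One then computes a discriminant, lets $h\to0$, and optimizes over $\delta$. A further estimate recovers the gradients.

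We use the true velocity $v_k$ in place of $u_k$. Monotonicity between two *consecutive iterates*, which the energy estimate of [1] does not apply to $B$, then allows us to discard the geometric damping from the kinetic estimate. The discriminant, the limit in $h$, the optimization and the separate gradient estimate all become unnecessary.

### 1.5 Contents

Section 2 shows the mechanism in continuous time and lists the standard facts that we need. Section 3 contains the proof for the proximal algorithm. Sections 4 and 5 adapt it to the splitting algorithms, with summable errors treated in Section 4.2. Section 6 evaluates the conditions on an example, and Section 7 concludes. Our theorems are numbered like their counterparts in [1]. No result of [1] or [2] is used in the proofs.

## 2 The continuous dynamic (DINAM)

Set
$$m:=\lambda\gamma-\kappa,\qquad\theta:=\frac{\beta_f+\beta_b}{2\beta_f}.$$
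Condition (1.3) reads $\gamma m>1$. When it holds, we write
$$\mu:=\gamma-\frac1m>0 .$$
Since $\beta_f\theta^2-\beta_b=\kappa$, expanding both sides shows that for all $Y,Z\in\mathcal H$,
$$\lambda\gamma\|Y\|^2+\langle Y+Z,\beta_bY+\beta_fZ\rangle=m\|Y\|^2+\beta_f\|Z+\theta Y\|^2. \tag{2.1}$$

The next proposition explains the origin of (1.3). The later proofs do not depend on it.

**Proposition 2.1.** *Let $x$ be a $\mathcal C^1$ curve such that $\dot x$ and $A_\beta(x)$ are locally absolutely continuous and (DINAM) holds almost everywhere. For $p\in S$, set*
$$v=\dot x,\qquad Y=B(x)-B(p),\qquad Z=\nabla f(x)-\nabla f(p),$$
$$w=v+\gamma(x-p)+\beta_bY+\beta_fZ,\qquad\Gamma=f(x)-f(p)-\langle\nabla f(p),x-p\rangle .$$
*Then, almost everywhere,*
$$\begin{aligned}
\frac d{dt}\Big(\tfrac12\|v\|^2+\Gamma\Big)&\le-\gamma\|v\|^2-\langle Y,v\rangle,\\
\frac d{dt}\Big(\tfrac12\|w\|^2+\Gamma\Big)&\le-m\|Y\|^2-\langle Y,v\rangle-\beta_f\|Z+\theta Y\|^2.
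\end{aligned}$$

*Proof.* We have $\dot\Gamma=\langle Z,v\rangle$ and $A(x)=Y+Z$. For the first inequality, take the scalar product of (DINAM) with $v$, and note that $\langle\frac d{dt}A_\beta(x),v\rangle\ge0$ by monotonicity. For the second, write (DINAM) as $\dot w=-(Y+Z)$ and take the scalar product with $w$. Then use $\langle Y+Z,x-p\rangle\ge\lambda\|Y\|^2$ and (2.1). ∎

Adding the two inequalities produces the form $\gamma\|v\|^2+2\langle Y,v\rangle+m\|Y\|^2$, which is positive definite when $\gamma m>1$.

We will use the following standard facts, for which [8] is a general reference.

- **Minty's theorem.** If $M:\mathcal H\to\mathcal H$ is monotone and continuous, then $\mathrm{Id}+M$ is bijective. Hence all the algorithms below are well defined.
- **Opial's lemma** [11]. Suppose that $\|x_k-p\|$ converges for every $p$ in a nonempty set $S$, and that every weak sequential cluster point of $(x_k)$ lies in $S$. Then $(x_k)$ converges weakly to a point of $S$.
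- **Smooth convex functions.** If $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous with $L>0$, then $\nabla f$ is $1/L$-cocoercive (Baillon and Haddad [7]). Moreover, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ (the descent lemma).
- **Forward steps.** If $M$ is $\ell$-cocoercive and $0\le t\le2\ell$, then $T=\mathrm{Id}-tM$ is nonexpansive. Indeed, $\|Tx-Ty\|^2\le\|x-y\|^2-t(2\ell-t)\|Mx-My\|^2$.

## 3 The inertial proximal algorithm associated with (DINAM)

For a time step $h>0$, the implicit discretization of (DINAM) is
$$\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}+\gamma\,\frac{x_{k+1}-x_k}h+\frac{A_\beta(x_{k+1})-A_\beta(x_k)}h+A(x_{k+1})=0,\qquad k\ge1. \tag{3.1}$$
Here and below, $\alpha:=1/(1+\gamma h)$ and $s:=\alpha h$. Solving for $x_{k+1}$ gives the first algorithm of [1].

> **(DINAAM).** Given $x_0,x_1\in\mathcal H$, compute for $k\ge1$
> $$y_k=x_k+\alpha(x_k-x_{k-1})+sA_\beta(x_k),\qquad x_{k+1}=\big(\mathrm{Id}+s(A_\beta+hA)\big)^{-1}(y_k).$$

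### 3.1 Lyapunov analysis

**Theorem 3.1.** *Assume (A1)–(A4) and (1.3). For every $h>0$, every sequence generated by (DINAAM) has property (P).*

*Proof.* **The discrete energy.** Fix $p\in S$. For $k\ge1$, set
$$v_k=\frac{x_k-x_{k-1}}h,\qquad Y_k=B(x_k)-B(p),\qquad Z_k=\nabla f(x_k)-\nabla f(p),$$
$$w_k=v_k+\gamma(x_k-p)+\beta_bY_k+\beta_fZ_k,\qquad\Gamma_k=f(x_k)-f(p)-\langle\nabla f(p),x_k-p\rangle\ge0,$$
and define
$$E_k:=\tfrac12\|v_k\|^2+\tfrac12\|w_k\|^2+2\Gamma_k .$$
Write $\Delta a_k=a_k-a_{k-1}$ for any sequence $(a_k)$. Since $A(p)=0$, the scheme (3.1) says that
$$\Delta w_k=-h(Y_k+Z_k),\qquad k\ge2. \tag{3.2}$$

We need three inequalities:
$$\langle\Delta w_k,v_k\rangle\ge\tfrac12\Delta\|v_k\|^2+\gamma h\|v_k\|^2, \tag{a}$$
$$\Delta\Gamma_k\le h\langle Z_k,v_k\rangle, \tag{b}$$
$$\langle Y_k+Z_k,x_k-p\rangle\ge\lambda\|Y_k\|^2. \tag{c}$$
For (a), the definition of $w_k$ gives $\Delta w_k=\Delta v_k+\gamma hv_k+\big(A_\beta(x_k)-A_\beta(x_{k-1})\big)$. The last term has a nonnegative scalar product with $v_k$ because $A_\beta$ is monotone, and $\langle\Delta v_k,v_k\rangle\ge\frac12\Delta\|v_k\|^2$. Inequality (b) is the convexity inequality for $f$ at $x_k$. Inequality (c) follows from the cocoercivity of $B$ and the monotonicity of $\nabla f$.

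Using first (a) and $\frac12\Delta\|w_k\|^2\le\langle\Delta w_k,w_k\rangle$, and then (3.2), we get
$$\begin{aligned}
\Delta E_k&\le\langle\Delta w_k,v_k+w_k\rangle-\gamma h\|v_k\|^2+2\Delta\Gamma_k\\
&=-h\big\langle Y_k+Z_k,\;2v_k+\gamma(x_k-p)+\beta_bY_k+\beta_fZ_k\big\rangle-\gamma h\|v_k\|^2+2\Delta\Gamma_k .
\end{aligned} \tag{3.3}$$
Now insert (b) and (c). The terms $\langle Z_k,v_k\rangle$ cancel, and (2.1) yields
$$\Delta E_k+hQ_k\le0, \tag{3.4}$$
where
$$\begin{aligned}
Q_k&:=\gamma\|v_k\|^2+2\langle Y_k,v_k\rangle+m\|Y_k\|^2+\beta_f\|Z_k+\theta Y_k\|^2\\
&\;=\mu\|v_k\|^2+\frac1m\|v_k+mY_k\|^2+\beta_f\|Z_k+\theta Y_k\|^2 .
\end{aligned} \tag{3.5}$$

**Estimates.** The coefficients $\mu$, $1/m$ and $\beta_f$ are positive, and $E_k\ge0$. By (3.4), $(E_k)$ is nonincreasing and $\sum_kQ_k<+\infty$. Reading the three squares in (3.5) from left to right, we conclude that
$$(E_k)\text{ converges, and }(v_k),\ (Y_k),\ (Z_k)\text{ are square summable.} \tag{3.6}$$
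The rest of the proof uses only (3.6). The sequences $(x_k-x_{k-1})$, $(B(x_k)-B(p))$ and $(\nabla f(x_k)-\nabla f(p))$ are square summable, which gives (iii). Taking the sum of the last two, and their successive differences, gives (ii).

**Convergence of $(x_k)$.** By (3.6), $(w_k)$ is bounded and $w_k-\gamma(x_k-p)\to0$. Thus $(x_k)$ is bounded, and convexity gives
$$0\le\Gamma_k\le\langle\nabla f(x_k)-\nabla f(p),x_k-p\rangle\to0 .$$
Therefore $\|w_k\|^2\to2\lim E_k$, and so $\|x_k-p\|$ converges. This holds for every $p\in S$.

Let $\bar x$ be the weak limit of a subsequence of $(x_k)$. Since $A(x_k)\to0$ strongly, passing to the limit in $\langle A(u)-A(x_k),u-x_k\rangle\ge0$ gives $\langle A(u),u-\bar x\rangle\ge0$ for all $u\in\mathcal H$. Take $u=\bar x-tA(\bar x)$, divide by $t>0$ and let $t\to0$. By continuity, $A(\bar x)=0$. Opial's lemma now gives (i). ∎

### 3.2 The case $\beta_b=\beta_f$

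Here $\kappa=0$, and Theorem 3.1 takes the following form.

**Corollary 3.1.** *Assume (A1)–(A4), $\beta_b=\beta_f=\beta>0$ and $\lambda\gamma^2>1$. For every $h>0$, every sequence generated by (DINAAM) has property (P).*

The corresponding result in [1] requires $\lambda\gamma^2>1+\beta\gamma$ and a small time step.

**Remark 3.1.** The constant $1$ cannot be lowered in a condition that is to be valid for all $\beta>0$. As in the case without geometric damping [5], this can be seen on a planar linear example.

Suppose that $\lambda\gamma^2<1$, and take $\beta>0$ so small that $\lambda\gamma^2<1-\beta\gamma$. Let $\mathcal H=\mathbb R^2\simeq\mathbb C$, $f=0$, and
$$\varphi(\zeta)=-\frac{1+\beta\zeta}{\zeta(\zeta+\gamma)}.$$
For small $\omega>0$ we have $\operatorname{Re}\varphi(i\omega)=(1-\beta\gamma)/(\gamma^2+\omega^2)>\lambda$. By continuity, there is a nonreal $\zeta$ with $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\varphi(\zeta)>\lambda$. The operator $Bx=x/\varphi(\zeta)$ is $\lambda$-cocoercive, because $\langle Bx,x\rangle=\operatorname{Re}\varphi(\zeta)\,|Bx|^2$.

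The sequence $x_k=(1-h\zeta)^{-k}$ satisfies $\Delta x_k=h\zeta x_k$, and hence solves (3.1). It is unbounded whenever $0<h<2\operatorname{Re}\zeta/|\zeta|^2$.

## 4 The inertial proximal-gradient algorithm

In this section $\nabla f$ is $L$-Lipschitz continuous on $\mathcal H$, with $L>0$. Evaluating every gradient in (3.1) one step earlier gives
$$\begin{aligned}
\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}&+\gamma\,\frac{x_{k+1}-x_k}h+\beta_b\frac{B(x_{k+1})-B(x_k)}h\\
&+\beta_f\frac{\nabla f(x_k)-\nabla f(x_{k-1})}h+B(x_{k+1})+\nabla f(x_k)=0 .
\end{aligned} \tag{4.1}$$
This is the second algorithm of [1].

> **(DINAAM-split).** Given $x_0,x_1\in\mathcal H$, compute for $k\ge1$
> $$y_k=x_k+\alpha(x_k-x_{k-1})+s\beta_bB(x_k)-s(h+\beta_f)\nabla f(x_k)+s\beta_f\nabla f(x_{k-1}),$$
> $$x_{k+1}=\big(\mathrm{Id}+s(h+\beta_b)B\big)^{-1}(y_k).$$

### 4.1 Lyapunov analysis

**Theorem 4.1.** *Assume (A1)–(A4) and (1.3), and let $\nabla f$ be $L$-Lipschitz continuous. Suppose that*
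$$0<h<h^*:=\min\Big\{\frac2{\beta_fL},\ \frac2\gamma\Big(\sqrt{1+\frac{\gamma\mu}L}-1\Big)\Big\}.$$
*Then every sequence generated by (DINAAM-split) has property (P).*

*Proof.* The bound on $h$ means that
$$h\beta_fL<2\qquad\text{and}\qquad\rho:=Lh\Big(1+\frac{\gamma h}4\Big)<\mu .$$
Fix $p\in S$ and keep the definitions of Section 3.1, with one change:
$$Z_k:=\nabla f(x_{k-1})-\nabla f(p).$$
The quantities $w_k$, $E_k$ and $Q_k$ are formed with this $Z_k$. Then (4.1) is again (3.2). We review the three inequalities.

Inequality (a) is unchanged. Indeed, $T=\mathrm{Id}-h\beta_f\nabla f$ is nonexpansive, and the definition of $w_k$ gives
$$\Delta w_k=(1+\gamma h)v_k+\beta_b\Delta Y_k-\frac{Tx_{k-1}-Tx_{k-2}}h .$$
Since $\langle\Delta Y_k,v_k\rangle\ge0$, it follows that
$$\langle\Delta w_k,v_k\rangle\ge(1+\gamma h)\|v_k\|^2-\|v_{k-1}\|\,\|v_k\|\ge\tfrac12\Delta\|v_k\|^2+\gamma h\|v_k\|^2. \tag{4.2}$$

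In place of (b), the descent lemma gives
$$\Delta\Gamma_k\le h\langle Z_k,v_k\rangle+\frac{Lh^2}2\|v_k\|^2 .$$

In place of (c), write $x_k-p=(x_{k-1}-p)+hv_k$ in the term containing $Z_k$. The cocoercivity of $B$ and of $\nabla f$ gives
$$\langle Y_k+Z_k,x_k-p\rangle\ge\lambda\|Y_k\|^2+\frac1L\|Z_k\|^2+h\langle Z_k,v_k\rangle\ge\lambda\|Y_k\|^2-\frac{Lh^2}4\|v_k\|^2 .$$

Inserting these two bounds into (3.3), we obtain
$$\Delta E_k+h\big(Q_k-\rho\|v_k\|^2\big)\le0. \tag{4.3}$$
The expression in parentheses is the sum of squares (3.5), with $\mu$ replaced by $\mu-\rho>0$. Hence (3.6) holds. The shift of index in $Z_k$ does not affect square summability, so (P) follows from (3.6) as in Section 3.1. ∎

### 4.2 Errors and perturbations

Replace the right-hand side of (4.1) by an error $e_k\in\mathcal H$. This amounts to adding $sh\,e_k$ to $y_k$, and gives the algorithm called (DINAAM-split-pert) in [1].

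**Theorem 4.2.** *Make the assumptions of Theorem 4.1, including $0<h<h^*$, and suppose that $\sum_k\|e_k\|<+\infty$. Then every sequence generated by (DINAAM-split-pert) has property (P).*

*Proof.* The three inequalities in the preceding proof did not use the recursion, so they remain valid. The right-hand side of (3.2) gains the term $he_{k-1}$. Since $\|v_k+w_k\|^2\le4E_k$, inequality (4.3) becomes
$$\Delta E_k+h\big(Q_k-\rho\|v_k\|^2\big)\le h\langle e_{k-1},v_k+w_k\rangle\le2h\|e_{k-1}\|\sqrt{E_k}=:\varepsilon_k .$$
Set $M_n=\max_{1\le k\le n}E_k$. Summation gives $M_n\le E_1+2h\sqrt{M_n}\sum_k\|e_k\|$. Thus $(E_k)$ is bounded, and $\sum_k\varepsilon_k<+\infty$.

The sequence $E_k-\sum_{j=2}^k\varepsilon_j$ is therefore bounded below, and it decreases at step $k$ by at least $h(Q_k-\rho\|v_k\|^2)\ge0$. This proves (3.6), and hence (P). ∎

## 5 The variant of the proximal-gradient algorithm

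The last algorithm of [1] evaluates $B$, rather than $\nabla f$, one step earlier:
$$\begin{aligned}
\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}&+\gamma\,\frac{x_{k+1}-x_k}h+\beta_b\frac{B(x_k)-B(x_{k-1})}h\\
&+\beta_f\frac{\nabla f(x_{k+1})-\nabla f(x_k)}h+B(x_k)+\nabla f(x_{k+1})=0 .
\end{aligned} \tag{5.1}$$
No Lipschitz assumption on $\nabla f$ is made here.

> **(DINAAM-split-var).** Given $x_0,x_1\in\mathcal H$, compute for $k\ge1$
> $$y_k=x_k+\alpha(x_k-x_{k-1})+s\beta_f\nabla f(x_k)-s(h+\beta_b)B(x_k)+s\beta_bB(x_{k-1}),$$
> $$x_{k+1}=\big(\mathrm{Id}+s(h+\beta_f)\nabla f\big)^{-1}(y_k).$$

**Theorem 5.1.** *Assume (A1)–(A4) and (1.3). Suppose that*
$$0<h<\min\Big\{\frac{2\lambda}{\beta_b},\ \frac2\gamma\big(\sqrt{\gamma m}-1\big)\Big\},$$
*where $2\lambda/\beta_b=+\infty$ if $\beta_b=0$. Then every sequence generated by (DINAAM-split-var) has property (P).*

*Proof.* Fix $p\in S$ and return to the definitions of Section 3.1, this time with the single change
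$$Y_k:=B(x_{k-1})-B(p).$$
Then (5.1) is (3.2). The map $T=\mathrm{Id}-h\beta_bB$ is nonexpansive, and
$$\Delta w_k=(1+\gamma h)v_k+\beta_f\Delta Z_k-\frac{Tx_{k-1}-Tx_{k-2}}h .$$
Since $\langle\Delta Z_k,v_k\rangle\ge0$, the estimate (4.2) holds and gives (a). Inequality (b) is unchanged, and (c) becomes
$$\langle Y_k+Z_k,x_k-p\rangle\ge\lambda\|Y_k\|^2+h\langle Y_k,v_k\rangle .$$
Consequently, (3.3) gives $\Delta E_k+h\big(Q_k+\gamma h\langle Y_k,v_k\rangle\big)\le0$. With $\sigma:=1+\gamma h/2$, we have
$$Q_k+\gamma h\langle Y_k,v_k\rangle=\Big(\gamma-\frac{\sigma^2}m\Big)\|v_k\|^2+\frac1m\|\sigma v_k+mY_k\|^2+\beta_f\|Z_k+\theta Y_k\|^2 .$$
The bound on $h$ ensures that $\sigma^2<\gamma m$, so all three coefficients are positive. This proves (3.6), and (P) follows as before. ∎

## 6 A numerical illustration

We evaluate the conditions for one of the parameter choices in [1, Example 6.1], namely $\gamma=0.9$, $\beta_b=\beta_f=0.5$ and $L=100$. Condition (1.2) requires $\lambda>145/81\approx1.79$, whereas (1.3) requires $\lambda>100/81\approx1.23$.

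For the value $\lambda=5$ used in that example, $m=4.5$ and $\mu=61/90$. The theorems above then guarantee (P) for the following time steps.

| Algorithm | Sufficient condition on $h$ |
|---|---|
| (DINAAM) | $h>0$ |
| (DINAAM-split), also with summable errors | $0<h\le0.0067$ |
| (DINAAM-split-var) | $0<h\le2.24$ |

## 7 Conclusion and perspectives

Each of the three algorithms can be written as $\Delta w_k=-h(Y_k+Z_k)$, and its convergence follows from taking the scalar product of this relation with $v_k+w_k$. Treating one operator explicitly changes a single coefficient of the resulting quadratic form. This change, together with the nonexpansiveness of the forward step, accounts for the bounds on $h$.

Remark 3.1 shows that the constant in $\lambda\gamma^2>1$ is optimal among conditions that are uniform in $\beta_b=\beta_f$. We do not claim that (1.3) is necessary for fixed values of $\beta_b$ and $\beta_f$, nor that the bounds on $h$ are optimal. Determining the exact region of convergence is a natural next question.
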